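\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The Price of Modularizing Deep Learning\\ With Many Classes and Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duan, Yu, and Pr\'{i}ncipe proposed a pairwise condition for the input module of a binary classifier to be optimal under every monotone loss and every norm penalty at once. We determine what becomes of this guarantee with $C$ classes and with noisy labels. Call an input module $\kappa$-optimal if it always matches end-to-end training once the output weights may be $\kappa$ times longer. For any bounded feature map and any class sizes, a module that collapses each class and places the classes at maximal distance is $\sqrt{2C/(C+2)}$-optimal. No module does better, even for class-weighted cross-entropy with weight decay, and no other module does as well. For $C=2$ this turns the earlier theorem into an equivalence and supplies a hypothesis that it lacks. For noisy labels with $m$ distinct label distributions and normalized tanh or ReLU features, the best factor has order $\log m$ for two classes and worst-case order $\sqrt m$ for three or more, and we find the leading constants. For arbitrary binary distributions, the minimax excess objective decays exponentially in $\kappa$, at a rate that we determine exactly.
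\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odular} learning trains the input module of a classifier, freezes it, and only then fits the output layer. Duan, Yu, and Pr\'{i}ncipe~\cite[Theorem IV.1]{dyp} stated a very general guarantee for this procedure. With two classes, an input module that puts all examples of opposite classes at the largest possible distance should be part of an end-to-end minimizer. The loss only needs to be monotone, and the class sizes and the norm penalty are arbitrary. One module therefore serves all such objectives.

Two basic cases are not covered. The first is that of more than two classes, which is described as an easy extension in~\cite{dyp} and is left without proof in the later work~\cite{dcp}. Results on neural collapse identify optimal multiclass features for particular objectives, but these features change with the class sizes~\cite{fang,thram}. The second is label noise. If one input can carry both labels, the pairwise condition cannot be met.

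In this paper we show that exact optimality for all objectives is impossible with three classes, and also with three levels of noise. We then find its best substitute. We compare a modular network with an end-to-end network while allowing the former to use output weights that are $\kappa$ times longer. The least $\kappa$ that works for all objectives is the \emph{price} of the input module. Price one is the conclusion of~\cite{dyp}. Table~\ref{tab} gives the optimal prices for the two activations used there.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Labels & Normalized ReLU & Normalized tanh\\
\hline
No conflicts, $C$ classes & $\sqrt{2C/(C+2)}$ & $2\sqrt{(C-1)/(C+2)}$\\
$m$ label distributions, $C=2$ & $\frac{\sqrt2}{\pi}\ln m+O(1)$ & $\frac{2}{\pi}\ln m+O(1)$\\
$m$ label distributions, $C\ge3$ (worst case, $m$ even) & $\sqrt{m/2}$ & $\sqrt{m-1}$\\
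\hline
\end{tabular}
\caption{The least price of an input module, for a sufficiently wide feature layer.}
\label{tab}
\end{table}

We make the following contributions.
\begin{itemize}
\item We prove the multiclass form of the optimality theorem for every bounded feature map, with the sharp constant and a description of all modules that attain it. With ReLU features, halving the weight decay always suffices to match end-to-end training. (Sec.~\ref{sec:main})
\item We give a necessary and sufficient condition for $\kappa$-optimality on any binary sample, and we find the optimal price under label noise for two classes and for more. (Sec.~\ref{sec:noise})
\item For arbitrary binary distributions we determine the minimax excess objective up to absolute constants. The rate is attained by a module built from the minimizer of a pairwise objective. (Sec.~\ref{sec:pop})
\end{itemize}

\section{Notations and Background}
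\subsection{Notations}
A sample $S=\{(x_i,y_i)\}_{i=1}^n$ has inputs in $\R^{d_0}$ and labels in $\{1,\dots,C\}$, where $C\ge2$ and every class occurs. It is \emph{consistent} if equal inputs have equal labels. The standard basis vectors are $e_1,e_2,\dots$. For vectors $v_1,\dots,v_m$ with mean $\bar v$ we often use
\begin{equation}\label{var}
\sum_t\|v_t-\bar v\|^2=\frac1m\sum_{t<t'}\|v_t-v_{t'}\|^2 .
\end{equation}

\subsection{Feature Maps and Modules}
Fix a map $\phi$ from $\R^d$ into a real Hilbert space, with kernel $k(u,v)=\ip{\phi(u)}{\phi(v)}$ and diameter
\[
D=\sup_{u,v}\|\phi(u)-\phi(v)\|\in(0,\infty).
\]
Unlike~\cite{dyp}, we do not require $\|\phi\|$ to be constant. An input module is any map $F_1:\R^{d_0}\to\R^d$. An output module is a map $F_2(u)=(\ip{w_c}{\phi(u)}+b_c)_{c=1}^C$, and we put $\|W\|^2=\sum_c\|w_c\|^2$. The module under study is $F_1^\star$. Its features are $h(x)=\phi(F_1^\star(x))$ and $h_i=h(x_i)$.

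The \emph{standard} feature maps are $\tanh(u)/\|\tanh(u)\|$ and $\mathrm{ReLU}(u)/\|\mathrm{ReLU}(u)\|$, set to $e_1$ where the denominator vanishes. The range of the first is the unit sphere, so $D=2$. The range of the second is the set of nonnegative unit vectors, so $D=\sqrt2$. Put
\[
a_m=\sqrt{2m/(m-1)}\quad\text{for tanh},\qquad a_m=\sqrt2\quad\text{for ReLU}.
\]
Any $m$ points in the convex hull of the range have mean squared pairwise distance at most $a_m^2$. For tanh this follows from Eq.~\ref{var}, and for ReLU from $a_m=D$. If $d\ge m$, the range contains a regular simplex with $m$ vertices and edge $a_m$.

\section{Optimal Modular Learning With Many Classes}\label{sec:main}
\subsection{Set-Up and Goal}
A loss is a family of functions $\ell_c:\R^C\to\R$. It is \emph{monotone} if larger margins never hurt:
\[
u_c-u_j\ge v_c-v_j\ \text{ for all } j\quad\Longrightarrow\quad \ell_c(u)\le\ell_c(v).
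\]
Given a nondecreasing penalty $g:[0,\infty)\to\R$ and $\kappa>0$, let
\[
L_\kappa(F_2\circ F_1)=\frac1n\sum_{i=1}^n\ell_{y_i}\big(F_2(F_1(x_i))\big)+g\big(\|W\|/\kappa\big),
\qquad \OPT=\inf_{F_1,F_2}L_1(F_2\circ F_1).
\]
We say that $F_1^\star$ is \emph{$\kappa$-optimal} if, for every monotone loss and every nondecreasing $g$,
\begin{equation}\label{opt}
\inf_{F_2}L_\kappa(F_2\circ F_1^\star)\le\OPT .
\end{equation}
Its \emph{price} is the infimum of such $\kappa$. For weight decay $g(r)=\lambda r^2$, passing from $L_1$ to $L_\kappa$ replaces $\lambda$ by $\lambda/\kappa^2$.

For $C=2$, a monotone loss is a nonincreasing function $\ell_+$ and a nondecreasing function $\ell_-$ of the scalar $u_1-u_2$. This scalar has weight $w=w_1-w_2$, and the least $\|W\|$ for a given $w$ is $\|w\|/\sqrt2$. After rescaling $g$ we obtain the model of~\cite{dyp}. We use this scalar form whenever we treat two classes alone.

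\subsection{Main Result}
Call $F_1^\star$ \emph{equilateral with edge $a>0$} if
\begin{equation}\label{equi}
\|h_i-h_{i'}\|=a\,\ind[y_i\ne y_{i'}]\qquad\text{for all } i,i'.
\end{equation}
This condition involves only kernel values and same-class labels. For a general module, let $\mu_c$ be the mean feature of class $c$, and let $\bar a^2$ be the average of $\|\mu_c-\mu_j\|^2$ over $c\ne j$. Let $\rho$ be the least distance between the convex hull of the features of one class and that of all the other features. All proofs are in the Appendix.

\begin{theorem}\label{main}
Let $S$ be consistent and put $\kappa_C=\sqrt{2C/(C+2)}$.
\begin{enumerate}
\item[(a)] If $F_1^\star$ is equilateral with edge $a$, then it is $(\kappa_CD/a)$-optimal.
\item[(b)] Every $\kappa$-optimal module satisfies $\kappa\bar a\ge\kappa_CD$. This holds even if Eq.~\ref{opt} is required only for class-weighted cross-entropy with weight decay.
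\item[(c)] No module has price below $\kappa_C$. A module is $\kappa_C$-optimal if and only if it is equilateral with edge $D$.
\item[(d)] Every module with $\rho>0$ is $(D/\rho)$-optimal.
\end{enumerate}
\end{theorem}

Note that $\kappa_2=1$, while $1<\kappa_C<\sqrt2$ for all $C\ge3$.

\noindent\textbf{Remark:} The hypothesis of~\cite[Theorem IV.1]{dyp} constrains only pairs from different classes. For tanh this forces each class to collapse, but in general it is not enough. Take normalized ReLU, send two positive examples to $e_1,e_2$ and one negative example to $e_3$, and use the hinge loss with $g(r)=\max(0,r-\sqrt2)$. Both distances between the classes equal $D$. Zero hinge loss requires $\ip{w}{(e_1+e_2)/2-e_3}\ge2$, hence $\|w\|\ge\sqrt{8/3}$. The minimum over output modules, which is attained, is therefore positive. Sending both positive examples to $e_1$ and taking $w=e_1-e_3$ gives the value zero. Part (c) shows that collapse is exactly the missing hypothesis.

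\begin{corollary}\label{std}
Let $S$ be consistent and $\phi$ standard, with $d\ge C$. The least price is $\sqrt{2C/(C+2)}$ for ReLU and $2\sqrt{(C-1)/(C+2)}$ for tanh. It is attained precisely by the equilateral modules with edge $a_C$.
\end{corollary}

The price also governs what is lost when the penalty is left unchanged.

\begin{corollary}\label{ratio}
Let $S$ be consistent. The square of the price of $F_1^\star$ is the least $K$ such that
$\inf_{F_2}L_1(F_2\circ F_1^\star)\le K\cdot\OPT$
for all nonnegative monotone losses and all penalties $\lambda r^2$ with $\lambda>0$. In particular, $K=2C/(C+2)<2$ for an equilateral module with edge $D$.
\end{corollary}

The idea behind part (a) is to imitate an end-to-end network in two ways. An output layer on a regular simplex is a $C\times C$ table of logits together with a bias. One imitation uses only the diagonal of the table, and the other uses only the entries off the diagonal. The two tables are orthogonal, so a mixture is cheaper than either. The main work is a sharp bound on the second table in terms of the diameter alone (Lemmas~\ref{three} and~\ref{table}).

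\subsection{Scope of the Main Result}
Monotone losses include cross-entropy, its weighted, logit-adjusted and focal variants, the Crammer--Singer and Weston--Watkins hinge losses, and the zero-one loss. Neither convexity nor symmetry between the classes is needed. Losses that are not monotone, such as the squared error on raw logits, are covered with a larger factor in Sec.~\ref{sec:multi}.

Our upper bounds compare $F_1^\star$ with all input modules, so they hold against every architecture. Our lower bounds use end-to-end networks that can fit prescribed features on the training inputs. For part (b), it is enough that they can send any one class to one point and the other classes to another. The objectives used there have very unequal class weights and a large weight decay.

\subsection{From the Theorem to Training}
For a standard feature map, Eq.~\ref{equi} with $a=a_C$ says that $k=1$ within classes and $k=\beta$ across classes. Here $\beta=0$ for ReLU and $\beta=-1/(C-1)$ for tanh. One can fit these targets with the squared-error proxy of~\cite{dyp}, and then train the output layer with weight decay $\lambda/\kappa^2$.

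An exact fit is not required. Suppose that $k\ge1-\epsilon$ within classes and $k\le\epsilon$ across classes, with $\epsilon<1/2$. Projecting on any one feature of a class shows that $\rho\ge1-2\epsilon$. By part (d), the price is at most $D/(1-2\epsilon)$ for every $C$.

\section{Optimal Modular Learning With Noisy Labels}\label{sec:noise}
We now let an input occur with several labels. Its \emph{type} is the probability vector of its label frequencies. Let $m\ge2$ be the number of distinct types in $S$.

\subsection{Two Classes}
Here a type is the fraction $\eta(x)$ of positive labels. Let its values be $\eta_1<\dots<\eta_m$. For $1\le s<m$, an \emph{$s$-cut} is a function $f(x)=\ip{w}{h(x)}+b$ such that, on the training inputs,
\[
f=-1\ \text{ where } 0<\eta\le\eta_s,\qquad f=1\ \text{ where } \eta_s<\eta<1,
\]
\[
f\le-1\ \text{ where } \eta=0,\qquad f\ge1\ \text{ where } \eta=1.
\]
Its norm is $\|w\|$.

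\begin{theorem}\label{binary}
Let $C=2$.
\begin{enumerate}
\item[(a)] For any $\phi$, the module $F_1^\star$ is $\kappa$-optimal if and only if, for each $s$, it has an $s$-cut of norm at most $2\kappa/D$.
\item[(b)] If $m\ge3$, no module is $1$-optimal.
\item[(c)] If $\phi$ is standard and $d\ge m\ge3$, the least price lies between $\frac D\pi\ln(m-2)$ and $\frac D\pi\ln m+\frac{3D}2$.
\end{enumerate}
\end{theorem}

For a consistent binary sample, part (a) says that the price of every module is exactly $D/\rho$.

\subsection{Arbitrary Binary Distributions}\label{sec:pop}
Replace $S$ by a distribution $P$ on $\R^{d_0}\times\{\pm1\}$, and take all modules to be measurable. Now $\eta(x)=P(y=1\mid x)$ may take infinitely many values, so we allow an additive error. Define
\[
\mathrm{gap}_\kappa(F_1^\star,P)=\sup\Big[\inf_{F_2}L_\kappa(F_2\circ F_1^\star)-\OPT\Big],
\]
where the supremum is over monotone losses with values in $[0,1]$ and nondecreasing $g$. For a measurable score $\sigma:\R^{d_0}\to[-1,1]$ and independent examples $(x,y),(x',y')$, put
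\[
Q(\sigma)=\E\big(yy'-\sigma(x)\sigma(x')\big)^2 .
\]
This objective uses only whether two labels agree.

\begin{theorem}\label{pop}
Let $\phi$ be standard.
\begin{enumerate}
\item[(a)] Let $J\ge1$ be an integer, $d\ge4J$, and $\kappa\ge\frac D\pi\ln(4J)+\frac{3D}2$. From any score $\sigma$ and the quantiles of $\sigma(x)$ one can construct a module with
\[
\mathrm{gap}_\kappa(F_1^\star,P)\le 2J^{-2}+\big(2\,(Q(\sigma)-\min Q)\big)^{1/4}.
\]
\item[(b)] There is an absolute constant $K_0$ such that, for all $\kappa>0$ and $d\ge e^{\pi\kappa/D}$,
\[
\tfrac1{48}\,e^{-2\pi\kappa/D}\ \le\ \sup_P\,\inf_{F_1^\star}\,\mathrm{gap}_\kappa(F_1^\star,P)\ \le\ K_0\,e^{-2\pi\kappa/D}.
\]
\end{enumerate}
\end{theorem}

\subsection{Three or More Classes}\label{sec:multi}
Binary types are linearly ordered, and this is what keeps the price logarithmic. With three classes, nothing beats treating each type as a separate class in the worst case.

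\begin{theorem}\label{multi}
Put $\vartheta_m=\sqrt{2\lfloor m^2/4\rfloor/m}$.
\begin{enumerate}
\item[(a)] Let $\phi$ and $C$ be arbitrary. Suppose that inputs of the same type have the same feature, and inputs of different types have features at distance $a>0$. Then $F_1^\star$ is $(\vartheta_mD/a)$-optimal.
\item[(b)] Let $C\ge3$ and let $\phi$ be standard, with $d\ge4$. For every $\kappa<\vartheta_mD/a_m$ there is a sample with $m$ types on which no module is $\kappa$-optimal, even if only convex losses are considered.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} The proof of (a) uses neither monotonicity nor the number of outputs of $F_2$. Any further modules placed after $F_2$ can thus be absorbed into the loss. Since $\vartheta_2=1$, on a consistent binary sample an equilateral module with edge $D$ is an exactly optimal first module for a network of any depth.

\section{Related Work}
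\subsection{Modular and Pairwise Learning}
The model and the question of optimality for all monotone losses come from~\cite{dyp}, which builds on~\cite{dycp}. Reducing a competitor to its best example in each class is also a step of the proof in~\cite{dyp}. Duan, Chang, and Pr\'{i}ncipe~\cite{dcp} include within-class collapse in a characterization for two classes and a linear loss. Bao et al.~\cite{bao} showed that pairwise labels determine a binary decision boundary up to sign. The same principle underlies our use of $Q$.

\subsection{Neural Collapse}
The regular simplex was observed in trained networks in~\cite{phd}. For balanced classes it is optimal under cross-entropy~\cite{ls,graf}, the supervised contrastive loss~\cite{graf}, and a wider family of losses~\cite{zhou}. Under imbalance the optimal geometry changes~\cite{fang,thram,nguyen}. The case of more classes than dimensions is studied in~\cite{jiang,alcala}. These works fix an objective and find its minimizers. Theorem~\ref{main} fixes the features and compares them with the minimizers of all monotone objectives. We know of no earlier bound of this kind for $C\ge3$.

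\subsection{Omniprediction and Threshold Embeddings}
An omnipredictor~\cite{omni} serves many losses after a loss-dependent post-processing; see~\cite{bateni} for bounds on the number of linear scores that it needs. In our setting the post-processing must be affine, and its norm is the resource. Reducing many losses to threshold decisions is familiar in this area~\cite{ucal}.

Lemma~\ref{thr} is a variant with biases of known results, and we claim no novelty for it. Forster et al.~\cite{forster} found the optimal margin for embedding thresholds. The nuclear-norm argument is as in~\cite{forster,mnt}, and the square-root factorization is from~\cite{bennett,fhu}; see also~\cite{hku}. The rate $J^{-2}$ for quantizing a binary posterior is known for mutual information~\cite{kt}. The losses in the proof of Theorem~\ref{multi}(b) are Fenchel--Young losses~\cite{fy}, up to constants.

\section{Conclusions}
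A single pairwise condition gives an input module that competes with end-to-end training for all monotone losses, class sizes and norm penalties. The exact cost is a factor $\sqrt{2C/(C+2)}$ in the output weights. Label noise raises the cost to order $\log m$ for two classes, and to order $\sqrt m$ in the worst case for more.

These results concern optimal values. They do not address the convergence of training or generalization from a finite sample. We have not determined the bounded term in Theorem~\ref{binary}(c), nor the analogue of Theorem~\ref{pop} for three or more classes.

\appendix

\noindent\textbf{1. Proving Theorem~\ref{main} and Its Corollaries}

\begin{lemma}\label{interp}
Let $\mu_1,\dots,\mu_m$ be at mutual distance $a>0$, and let $\zeta\in\R^m$. There are $w,b$ with $\ip{w}{\mu_t}+b=\zeta_t$ for all $t$ and
\[
\|w\|^2=\frac2{a^2}\sum_t(\zeta_t-\bar\zeta)^2\le\frac2{a^2}\sum_t\zeta_t^2 .
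\]
\end{lemma}
\begin{proof}
The vectors $v_t=\mu_t-\bar\mu$ satisfy $\ip{v_t}{v_{t'}}=\frac{a^2}2(\ind[t=t']-1/m)$. Take $w=\frac2{a^2}\sum_t\zeta_tv_t$ and $b=\bar\zeta-\ip{w}{\bar\mu}$.
\end{proof}

\begin{lemma}\label{three}
Let $z_1,z_2,z_3$ be at mutual distances at most $D$, and let $w_1,w_2,w_3$ be arbitrary. Put $p_1=w_2-w_3$ and $q_1=z_2-z_3$, and define $p_2,p_3,q_2,q_3$ cyclically. Then
\[
\sum_l\ip{p_l}{q_l}^2+\Big(\sum_l\ip{w_l}{q_l}\Big)^2\le D^2\sum_l\|p_l\|^2 .
\]
\end{lemma}
\begin{proof}
Put $t_l=\ip{p_l}{q_l}$, $\tau=\sum_l\ip{w_l}{q_l}$, and $N=\tau^2+\sum_lt_l^2$. Collecting the terms in each $w_l$ gives $N=\sum_l\ip{w_l}{v_l}$, where
\[
v_1=\tau q_1-t_2q_2+t_3q_3,\qquad v_2=t_1q_1+\tau q_2-t_3q_3,\qquad v_3=-t_1q_1+t_2q_2+\tau q_3 .
\]
Since $\sum_lq_l=0$, also $\sum_lv_l=0$. We may therefore center the $w_l$, and Cauchy--Schwarz with Eq.~\ref{var} gives
\[
N^2\le\frac13\sum_l\|p_l\|^2\cdot\sum_l\|v_l\|^2 .
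\]
It remains to show that $\sum_l\|v_l\|^2\le3ND^2$.

Substituting $2\ip{q_1}{q_2}=\|q_3\|^2-\|q_1\|^2-\|q_2\|^2$ and its cyclic shifts, we get $\sum_l\|v_l\|^2=\sum_l\gamma_l\|q_l\|^2$. Here
\[
\gamma_1=\tau^2+2t_1^2+t_1t_2+t_1t_3-t_2t_3+2\tau(t_2-t_3),
\]
and $\gamma_2,\gamma_3$ are its cyclic shifts. Expansion verifies the identities
\begin{align*}
\gamma_2+\gamma_3&=\tfrac12(2\tau+t_3-t_2)^2+\tfrac32(t_2+t_3)^2,\\
3N-\gamma_2-\gamma_3&=3t_1^2+(\tau+t_2-t_3)^2,\\
3N-\gamma_1-\gamma_2-\gamma_3&=\tfrac12\sum_{l<l'}(t_l-t_{l'})^2 .
\end{align*}
By the first identity and its shifts, at most one $\gamma_l$ is negative. By the other two, $\sum_l\max(\gamma_l,0)\le3N$. Since $\|q_l\|\le D$, the claim follows.
\end{proof}

\begin{lemma}\label{table}
Let $z_1,\dots,z_C$ be at mutual distances at most $D$, and suppose $\sum_cz_c=\sum_cw_c=0$. Put $G_{jc}=\ip{w_j}{z_c}$ and $E_{jc}=G_{jc}-\frac12(G_{jj}+G_{cc})$. Then $\|E\|_F^2\le\frac C2D^2\|W\|^2$.
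\end{lemma}
\begin{proof}
Put $s_{jc}=\ip{w_j-w_c}{z_j-z_c}$ and $A=G-G^\top$. The symmetric part of $E$ is $-s/2$ and its antisymmetric part is $A/2$. Hence
\begin{equation}\label{split}
\|E\|_F^2=\frac12\sum_{j<c}\big(s_{jc}^2+A_{jc}^2\big).
\end{equation}
The rows and columns of $A$ sum to zero. So the cross terms vanish when $(A_{lj}+A_{jc}+A_{cl})^2$ is summed over all $l,j,c$. Triples with a repeated index contribute zero, and we obtain
\[
\sum_{l<j<c}(A_{lj}+A_{jc}+A_{cl})^2=C\sum_{j<c}A_{jc}^2 .
\]
Let $R_{jc}=D^2\|w_j-w_c\|^2-s_{jc}^2$, which is nonnegative. We have
\[
A_{lj}+A_{jc}+A_{cl}=\ip{w_l}{z_j-z_c}+\ip{w_j}{z_c-z_l}+\ip{w_c}{z_l-z_j}.
\]
By Lemma~\ref{three}, the square of this quantity is at most $R_{lj}+R_{jc}+R_{cl}$. Each pair lies in $C-2$ triples, so
\[
\sum_{j<c}A_{jc}^2\le\frac{C-2}C\sum_{j<c}R_{jc}\le\sum_{j<c}R_{jc}.
\]
Now Eq.~\ref{split} and Eq.~\ref{var} give $\|E\|_F^2\le\frac12D^2\sum_{j<c}\|w_j-w_c\|^2=\frac C2D^2\|W\|^2$.
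\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{A reduction.} Take any competitor $(F_1,W,b)$. In each class $c$ choose an example of least loss, and let $z_c$ be its feature under $F_1$. Its margins are
\[
M_{cj}=\ip{w_c-w_j}{z_c}+b_c-b_j .
\]
Say that an output module on $F_1^\star$ \emph{dominates} the competitor if its output $u$ on every example of every class $c$ satisfies $u_c-u_j\ge M_{cj}$ for all $j$. By monotonicity, its average loss is then at most that of the competitor. So $F_1^\star$ is $\kappa$-optimal if every competitor is dominated with weights of norm at most $\kappa\|W\|$.

\emph{Part (a).} Subtracting the mean of the $w_c$ keeps the margins and does not increase $\|W\|$. Translating the $z_c$ and adjusting $b$ keeps the margins and the mutual distances. We may thus assume that both families are centered, and use the notation of Lemma~\ref{table}.

Call $T\in\R^{C\times C}$ \emph{feasible} if some $\beta\in\R^C$ satisfies
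\[
(T_{cc}+\beta_c)-(T_{jc}+\beta_j)\ge M_{cj}\qquad\text{for all } c,j.
\]
Here $T_{jc}+\beta_j$ stands for logit $j$ on class $c$. The feasible matrices form a convex set. We exhibit two of them.

First, let $T^0=\mathrm{diag}(D\|w_j\|)$ and $\beta_j=G_{jj}+b_j-D\|w_j\|$. Then $T^0_{cc}+\beta_c=G_{cc}+b_c$. For $j\ne c$ we have $\beta_j\le G_{jc}+b_j$, because $\|z_j-z_c\|\le D$. So $T^0$ is feasible.

Second, take $E$ with $\beta_j=b_j+G_{jj}/2$. Then $E_{jc}+\beta_j=G_{jc}+b_j-G_{cc}/2$. On class $c$ these are the logits of the competitor shifted by a constant, so $E$ is feasible.

It follows that $T=\frac C{C+2}T^0+\frac2{C+2}E$ is feasible. Since $E$ has zero diagonal, Lemma~\ref{table} yields
\[
\|T\|_F^2\le\frac{C^2+4\cdot C/2}{(C+2)^2}\,D^2\|W\|^2=\frac C{C+2}\,D^2\|W\|^2 .
\]
Realize each row of $T$ on $\mu_1,\dots,\mu_C$ by Lemma~\ref{interp}, and add the corresponding $\beta_j$ to the bias. This output module dominates the competitor. Its squared norm is at most $2\|T\|_F^2/a^2\le(\kappa_CD/a)^2\|W\|^2$.

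\emph{Part (b).} Let $\omega$ be a positive probability vector and let $n_c$ be the size of class $c$. Take
\[
\ell_c(u)=\frac{n\omega_c}{n_c}\Big(\ln\sum_je^{u_j}-u_c\Big),\qquad g(r)=\lambda r^2 .
\]
Put $\mathcal H=-\sum_c\omega_c\ln\omega_c$. For points $z=(z_1,\dots,z_C)$, put
\[
z_\omega=\sum_c\omega_cz_c,\qquad V(z)=\sum_c\omega_c^2\|z_c-z_\omega\|^2 .
\]
Jensen's inequality gives $\ln\sum_je^{u_j}\ge\mathcal H+\sum_j\omega_ju_j$. When we average this over the sample the biases cancel. Every output module on $F_1^\star$ therefore satisfies
\[
L_\kappa\ge\mathcal H-\sum_c\omega_c\ip{w_c}{\mu_c-\mu_\omega}+\frac\lambda{\kappa^2}\|W\|^2\ge\mathcal H-\frac{\kappa^2V(\mu)}{4\lambda}.
\]
Consider the competitor that sends each class $c$ to a point $z_c$ in the range of $\phi$, with $w_c=\omega_c(z_c-z_\omega)/(2\lambda)$ and $b_c=\ln\omega_c$. By Taylor expansion its objective is $L_1=\mathcal H-V(z)/(4\lambda)+O(\lambda^{-2})$. Letting $\lambda\to\infty$ in Eq.~\ref{opt}, we get $\kappa^2V(\mu)\ge V(z)$.

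Fix a class $c$ and numbers $q_j>0$ for $j\ne c$. Put $\omega_j=\epsilon q_j$ for $j\ne c$. Let all $z_j$ with $j\ne c$ be one point, at distance $D'$ from $z_c$. Divide by $\epsilon^2$, let $\epsilon\to0$, and then let $D'\to D$. The result is
\begin{equation}\label{star}
\kappa^2\Big[\Big\|\sum_{j\ne c}q_j(\mu_c-\mu_j)\Big\|^2+\sum_{j\ne c}q_j^2\|\mu_c-\mu_j\|^2\Big]\ge D^2\Big[\Big(\sum_{j\ne c}q_j\Big)^2+\sum_{j\ne c}q_j^2\Big].
\end{equation}
Set all $q_j=1$ and average over $c$. By Eq.~\ref{var}, the left side becomes $\kappa^2(C-1)(C+2)\bar a^2/2$. The right side is $C(C-1)D^2$. This proves (b).

\emph{Part (c).} The vector $\mu_c-\mu_j$ is the average of the differences $h_i-h_{i'}$ with $y_i=c$ and $y_{i'}=j$. Each has norm at most $D$. So $\bar a\le D$, and (b) gives $\kappa\ge\kappa_C$. If $\kappa=\kappa_C$, then $\|\mu_c-\mu_j\|=D$ for all $c\ne j$. By strict convexity of the ball, the differences being averaged all coincide. The module is then equilateral with edge $D$. The converse is (a).

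\emph{Part (d).} Separating the convex hulls gives a unit vector $v_j$ and a number $\theta_j$ for each class $j$, with $\ip{v_j}{h_i}\ge\theta_j$ on class $j$ and $\ip{v_j}{h_i}\le\theta_j-\rho$ elsewhere. Define logit $j$ as
\[
\frac{D\|w_j\|}\rho\big(\ip{v_j}{h}-\theta_j\big)+\ip{w_j}{z_j}+b_j .
\]
It is at least $\ip{w_j}{z_j}+b_j$ on class $j$, and at most $\ip{w_j}{z_c}+b_j$ on any other class $c$. So this module dominates the competitor, with norm $(D/\rho)\|W\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{std}]
Since $\bar a\le a_C$, parts (a) and (b) show that the least price is $\kappa_CD/a_C$. For a module with this price, Eq.~\ref{star} holds at $\kappa=\kappa_CD/a_C$ by continuity, and $\bar a=a_C$. For ReLU we conclude as in part (c).

For tanh, $\bar a=a_C$ forces $\bar\mu=0$ and $\|\mu_c\|=1$ for all $c$, so every class is collapsed. At $q=(1,\dots,1)$, both sides of Eq.~\ref{star} then equal $4C(C-1)$. Their derivatives in $q_j$ must therefore agree there. This gives $\kappa^2(C+2)\|\mu_c-\mu_j\|^2=8C$, that is, $\|\mu_c-\mu_j\|=a_C$.
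\end{proof}

\begin{proof}[Proof of Corollary~\ref{ratio}]
If $F_1^\star$ is $\kappa$-optimal, then $\kappa\ge1$. For the objectives in question $L_1\le\kappa^2L_\kappa$, so $K\le\kappa^2$.

If it is not $\kappa$-optimal, the reduction above gives a competitor that cannot be dominated with norm at most $\kappa\|W\|$. Necessarily $W\ne0$. Let $\ell_c(u)=0$ if $u_c-u_j\ge M_{cj}$ for all $j$, and $\ell_c(u)=\kappa^2\|W\|^2$ otherwise. Let $g(r)=r^2$. Sending each class $c$ to $z_c$ shows that $\OPT\le\|W\|^2$. Every output module on $F_1^\star$ has $L_1\ge\kappa^2\|W\|^2$. Hence $K\ge\kappa^2$.
\end{proof}

\bigskip
\noindent\textbf{2. Proving Theorems~\ref{binary} and~\ref{pop}}

Write $r_\eta(u)=\eta\ell_+(u)+(1-\eta)\ell_-(u)$ for the conditional risk.

\begin{lemma}\label{sel}
Let $U\subset\R$ be finite and nonempty. Let $\tau(\eta)$ be the largest minimizer of $r_\eta$ on $U$, and put $\Delta(\eta)=(\ell_+-\ell_-)(\tau(\eta))$. Then $\tau$ is nondecreasing, $\Delta$ is nonincreasing, and
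\[
r_\eta(\tau(\eta'))-r_\eta(\tau(\eta))\le|\eta-\eta'|\,|\Delta(\eta)-\Delta(\eta')| .
\]
\end{lemma}
\begin{proof}
For $\eta'>\eta$, the function $r_{\eta'}-r_\eta=(\eta'-\eta)(\ell_+-\ell_-)$ is nonincreasing. Thus $r_{\eta'}(\tau(\eta))\le r_{\eta'}(u)$ for all $u\in U$ below $\tau(\eta)$, and so $\tau(\eta')\ge\tau(\eta)$. The claim on $\Delta$ follows. Finally, for any $\eta,\eta'$, the left side of the inequality equals
\[
\big[r_{\eta'}(\tau(\eta'))-r_{\eta'}(\tau(\eta))\big]+(\eta-\eta')\big(\Delta(\eta')-\Delta(\eta)\big),
\]
and the bracket is nonpositive.
\end{proof}

\begin{lemma}\label{thr}
Let $m\ge2$, and consider the equations
\begin{equation}\label{cuts}
\ip{w_s}{v_t}+b_s=2\cdot\ind[t>s]-1,\qquad 1\le s<m,\quad 1\le t\le m .
\end{equation}
Every solution with all $\|v_t\|\le1$ has $\max_s\|w_s\|\ge\frac2\pi\ln m$. There is a solution with nonnegative unit vectors $v_t\in\R^m$ and $\max_s\|w_s\|\le\frac2\pi\ln m+3$.
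\end{lemma}
\begin{proof}
Given a solution, put $B_{st}=\ip{w_s}{v_t-\bar v}=2(s/m-\ind[t\le s])$. Then $(BB^\top)_{ss'}=4(\min(s,s')-ss'/m)$. This is four times the inverse of the tridiagonal matrix of order $m-1$ with $2$ on the diagonal and $-1$ beside it. That matrix has eigenvalues $4\sin^2(l\pi/(2m))$ for $1\le l<m$. The nuclear norm of $B$ is therefore
\[
\sum_{l=1}^{m-1}\frac1{\sin(l\pi/(2m))}\ge\frac{2m}\pi\ln m .
\]
It is also at most the product of the Frobenius norms of the two factors of $B$, hence at most $m\max_s\|w_s\|$.

For the construction, let $\alpha_l=4^{-l}\binom{2l}l$ for $l\ge0$ and $\alpha_l=0$ for $l<0$. These are the coefficients of $(1-x)^{-1/2}$, so $\sum_l\alpha_l\alpha_{r-l}=\ind[r\ge0]$. Since $\alpha_l^2\le1/(\pi l)$ for $l\ge1$,
\[
\Gamma:=\sum_{l=0}^{m-2}\alpha_l^2\le1+\frac{1+\ln m}\pi .
\]
For $1\le j<m$ set $(v_t)_j=\alpha_{t-1-j}/\sqrt\Gamma$ and $(w_s)_j=2\sqrt\Gamma\,\alpha_{j-s}$. Choose $(v_t)_m\ge0$ so that $\|v_t\|=1$, and set $(w_s)_m=0$ and $b_s=-1$. Then Eq.~\ref{cuts} holds and $\|w_s\|\le2\Gamma$.
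\end{proof}

Both lower bounds use the following losses. For $0<\theta<1$, let
\begin{equation}\label{step}
\chi(u)=\tfrac12\big(\ind[u<1]+\ind[u<-1]\big),\qquad \ell_+(u)=(1-\theta)\chi(u),\qquad \ell_-(u)=\theta\chi(-u).
\end{equation}
Put $A=\eta(1-\theta)$ and $B=(1-\eta)\theta$, so that $A-B=\eta-\theta$. On the sets $u<-1$, $u=-1$, $|u|<1$, $u=1$, and $u>1$, the risk $r_\eta$ takes the respective values
\begin{equation}\label{five}
A,\qquad A/2,\qquad (A+B)/2,\qquad B/2,\qquad B .
\end{equation}
For $0<\eta<1$ with $\eta\ne\theta$, its only minimizer is thus $\mathrm{sign}(\eta-\theta)$. The minimizers are all $u\ge1$ for $\eta=1$, and all $u\le-1$ for $\eta=0$.

\begin{proof}[Proof of Theorem~\ref{binary}]
\emph{Part (a).} Let $f_s$ be an $s$-cut of norm at most $2\kappa/D$ for each $s$. The outputs of a competitor with weight $w$ form a finite set $U$ of diameter at most $D\|w\|$. Put $\tau_t=\tau(\eta_t)$ as in Lemma~\ref{sel}, and define
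\begin{equation}\label{stair}
f^\star=\frac{\tau_1+\tau_m}2+\sum_{s=1}^{m-1}\frac{\tau_{s+1}-\tau_s}2\,f_s .
\end{equation}
The coefficients of the $f_s$ are nonnegative and sum to at most $D\|w\|/2$. So $f^\star$ has norm at most $\kappa\|w\|$. On inputs of type $\eta_t$ it equals $\tau_t$, except that it may be larger if $\eta_t=1$ and smaller if $\eta_t=0$. Neither exception increases the loss. The conditional risk of $f^\star$ is thus at most that of the competitor at every input.

Conversely, let $F_1^\star$ be $\kappa$-optimal and fix $s$. Take two points of the range at distance $D'>0$. Use Eq.~\ref{step} with $\eta_s<\theta<\eta_{s+1}$, and let $g(r)=\ind[r>2/D']$. Using these two points, a competitor outputs $\mathrm{sign}(\eta-\theta)$ with no penalty, and so minimizes every conditional risk. The objective takes finitely many values, so by Eq.~\ref{opt} some output module on $F_1^\star$ does the same. That module is an $s$-cut of norm at most $2\kappa/D'$.

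Now let $D'\to D$. We may project the weights of these cuts on the span of the features. The weights and biases then stay in a bounded subset of a finite-dimensional space. Any limit point is an $s$-cut of norm at most $2\kappa/D$.

\emph{Part (b).} Let $v_1,v_2,v_3$ be features of inputs of the first three types. A $1$-cut with $\|w\|\le2/D$ has $\ip{w}{v_t-v_1}\ge2$ for $t=2,3$. Equality in Cauchy--Schwarz forces $v_2=v_3$, and then no $2$-cut exists.

\emph{Part (c).} For the upper bound, send type $\eta_t$ to the vector $v_t$ constructed in Lemma~\ref{thr}, and apply (a). For the lower bound we may assume $m\ge4$. Choose one input of each of the types $\eta_2,\dots,\eta_{m-1}$, all of which lie in $(0,1)$. On these inputs the cuts solve Eq.~\ref{cuts} with $m-2$ in place of $m$. Apply the lemma and (a) again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pop}]
\emph{Part (a).} Put $\hat\eta=(1+\sigma)/2$. In $[0,1]$, mark the points $j/J$ for $0\le j\le J$, and the quantiles of $\hat\eta(x)$ of order $j/J$ for $1\le j<J$. The marked points and the open intervals between them form $m\le4J$ ordered cells. Each open cell has length at most $1/J$ and probability at most $1/J$. Define $F_1^\star$ so that $h(x)$ is the vector $v_t$ of Lemma~\ref{thr} when $\hat\eta(x)$ lies in cell $t$.

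Let $f$ be a competitor with weight $w$, and let $\delta>0$. The losses are bounded, so there is a finite set $U$ of values of $f$ with the following property: for each value $u$ of $f$, some $u'\in U$ has $|\ell_\pm(u)-\ell_\pm(u')|\le\delta$. Choose a point $\eta_t$ in each cell, and form Eq.~\ref{stair} with the cuts of Lemma~\ref{thr}. The resulting $f^\star$ has norm at most $\kappa\|w\|$ and equals $\tau(\eta_t)$ on cell $t$.

The function $\Delta$ of Lemma~\ref{sel} is monotone with values in $[-1,1]$, so its oscillations on the cells sum to at most $2$. That lemma gives
\[
\E\,r_{\hat\eta}(f^\star)\le\E\,r_{\hat\eta}(\tau(\hat\eta))+2J^{-2}\le\E\,r_{\hat\eta}(f)+\delta+2J^{-2}.
\]
Let $\sigma^\star=2\eta-1$. Since $|r_\eta-r_{\hat\eta}|\le|\eta-\hat\eta|$ and $\delta$ is arbitrary, the gap is at most $2J^{-2}+\E|\sigma-\sigma^\star|$. The same module also serves $1-\hat\eta$: reflect the cells, which reverses their order, and negate the cuts. With norms in $L^2(P)$ we therefore have
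\[
\mathrm{gap}_\kappa(F_1^\star,P)\le2J^{-2}+\min_\pm\|\sigma\pm\sigma^\star\| .
\]
As $\E[yy'\mid x,x']=\sigma^\star(x)\sigma^\star(x')$, the score $\sigma^\star$ minimizes $Q$, and
\[
Q(\sigma)-\min Q=\|\sigma\|^4+\|\sigma^\star\|^4-2\ip{\sigma}{\sigma^\star}^2\ge\tfrac12\|\sigma-\sigma^\star\|^2\|\sigma+\sigma^\star\|^2 .
\]
This proves (a).

\emph{Part (b).} Put $X=\frac14e^{\pi\kappa/D-3\pi/2}$. If $X\ge1$, apply (a) with $\sigma=\sigma^\star$ and $J=\lfloor X\rfloor$ to get a gap of at most $8/X^2$. If $X<1$, the same bound holds, because the output layer $w=0$ shows that every gap is at most $1$. So we may take $K_0=128e^{3\pi}$.

For the lower bound, let $m=\lfloor e^{\pi\kappa/D}\rfloor+1\ge2$. Let $P$ be uniform on $m$ inputs with $\eta_t=\frac13+\frac t{3m}$. Since $\frac2\pi\ln m>2\kappa/D$, there are two points of the range whose distance $D'$ satisfies $\frac2\pi\ln m>2\kappa/D'$. By Lemma~\ref{thr}, for any module there is an $s$ such that it has no $s$-cut of norm at most $2\kappa/D'$.

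Use Eq.~\ref{step} with $\theta=(\eta_s+\eta_{s+1})/2$, and let $g(r)=\ind[r>2/D']$. A competitor minimizes every conditional risk with no penalty. The modular network must either pay the penalty $1$ or miss the minimizer at some input. At every input $A,B\ge1/9$ and $|A-B|\ge1/(6m)$. By Eq.~\ref{five}, a miss raises the conditional risk by at least $1/(12m)$. The gap is thus at least $1/(12m^2)\ge e^{-2\pi\kappa/D}/48$.
\end{proof}

\bigskip
\noindent\textbf{3. Proving Theorem~\ref{multi}}

\begin{proof}
\emph{Part (a).} Given a competitor, choose an input of least conditional risk in each type $t$, and let $z_t$ be its feature. For fixed $j$, the numbers $\zeta_t=\ip{w_j}{z_t}+b_j$ lie in an interval of length $D\|w_j\|$. The convex function $\sum_t(\zeta_t-\bar\zeta)^2$ is largest when each $\zeta_t$ is an endpoint of this interval. It is therefore at most $\lfloor m^2/4\rfloor D^2\|w_j\|^2/m$. By Lemma~\ref{interp}, an output module on $F_1^\star$ reproduces the chosen logits on every type, with norm at most $(\vartheta_mD/a)\|W\|$.

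\emph{Part (b).} We first construct the sample. Fix $0<\epsilon<1$. Since $C\ge3$, there are orthonormal vectors $\nu,\nu'\in\R^C$ whose entries sum to zero. Choose distinct $\alpha_1,\dots,\alpha_m\in[0,1]$ and put $\nu_t=\nu+\epsilon\alpha_t\nu'$. There are positive rational probability vectors $p_t$ and numbers $\beta_t$ with
\[
\ip{\nu_t}{p_t}>\beta_t>\ip{\nu_t}{p_{t'}}\qquad\text{for all } t'\ne t .
\]
Indeed, add the same small multiple of $\nu_t/\|\nu_t\|$ to the uniform vector for each $t$, and approximate by rational vectors. Let the sample consist of $m$ inputs, repeated so as to have label frequencies $p_1,\dots,p_m$.

Next we define one loss for each nonempty set $I\subset\{1,\dots,m\}$. Let
\[
\Omega(q)=\max\Big(0,\ \max_{t\in I}\big(\ip{\nu_t}{q}-\beta_t\big)\Big),\qquad
\ell_c(u)=\max_q\Big[\sum_jq_j(u_j-u_c)-\Omega(q)\Big],
\]
where $q$ ranges over probability vectors. This loss is monotone and convex. Its conditional risk at input $t$ is $r_t(u)=\max_q[\ip{q-p_t}{u}-\Omega(q)]$. Near $p_t$, the convex function $\Omega$ is affine with gradient $\ind[t\in I]\nu_t$. Consequently $r_t(u)=-\Omega(p_t)$ at $u=\ind[t\in I]\nu_t$. Testing $q=p_t\pm\delta\nu$ for a small fixed $\delta>0$ gives, for all $u$,
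\begin{equation}\label{sharp}
r_t(u)\ge-\Omega(p_t)+\delta\,\big|\ip{\nu}{u}-\ind[t\in I]\big| .
\end{equation}

An end-to-end network attains all these minima with short weights. Take points $z^+,z^-$ of the range that lie in the span of $e_1,e_2$ and are at distance $D$. Give input $t$ the feature
\[
z_t=\begin{cases}\sqrt{1-\epsilon}\,z^++\sqrt\epsilon\,\big(\alpha_te_3+\sqrt{1-\alpha_t^2}\,e_4\big),&t\in I,\\[2pt]
\sqrt{1-\epsilon}\,z^-+\sqrt\epsilon\,e_4,&t\notin I,\end{cases}
\]
which lies in the range. Set
\[
W=\frac{\nu(z^+-z^-)^\top}{D^2\sqrt{1-\epsilon}}+\sqrt\epsilon\,\nu'e_3^\top,\qquad b=\nu/2 .
\]
Then $Wz_t+b=\ind[t\in I]\nu_t$, and $\|W\|^2=R^2:=D^{-2}(1-\epsilon)^{-1}+\epsilon$.

Suppose now that a module with features $v_1,\dots,v_m$ is $\kappa$-optimal, and take $g(r)=\ind[r>R]$. By Eq.~\ref{opt} and Eq.~\ref{sharp}, there is a sequence of output modules of norm at most $\kappa R$ whose outputs $u_t$ satisfy $\ip{\nu}{u_t}\to\ind[t\in I]$. Put $\xi_t=\ind[t\in I]-|I|/m$. Multiplying by $\xi_t$ and summing over $t$ removes the bias, and in the limit
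\[
\|\xi\|^2\le\kappa R\,\Big\|\sum_t\xi_tv_t\Big\| .
\]
Square this, and average over all $I$ of size $\lfloor m/2\rfloor$. For these sets $\|\xi\|^2=\vartheta_m^2/2$. By symmetry, the average of $\xi\xi^\top$ is $\|\xi\|^2/(m-1)$ times the projection on the vectors with zero sum. The average of $\|\sum_t\xi_tv_t\|^2$ is therefore
\[
\frac{\|\xi\|^2}{m-1}\sum_t\|v_t-\bar v\|^2\le\frac{\|\xi\|^2a_m^2}2 .
\]
We conclude that $\kappa\ge\vartheta_m/(Ra_m)$. Since $R\to1/D$ as $\epsilon\to0$, any given $\kappa<\vartheta_mD/a_m$ is excluded for small $\epsilon$.
\end{proof}

\end{document}
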